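\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tobs}{T^{\mathrm{obs}}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Identification in Auctions from Truncated Prices Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what the prices of completed sales reveal when a reserve price or an entry cost screens bidders out. Existing results also require a count of potential bidders, active bidders, or unsold items. I show that unobserved variation in competition can replace all three counts when the value density is smooth. With an entry cost, second-price auctions are point identified from prices alone if and only if the number of potential bidders is not constant. Under either source of truncation, first-price auctions are point identified from prices alone if this number takes at least three values: always when its support is known, and generically when it is not. I also sharpen both finite-set results of Qi (2025), without additional smoothness. One of the two sets is a single point. The other has at most two points, can have two, and is a single point given three levels of competition.
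\end{abstract}

\section{Introduction}

In the independent private values model, the distribution of values can be recovered from auction prices when the number of bidders is known \citep{gpv2000,ah2002}. Many records fall short of this benchmark. A register of completed sales lists what was paid. It need not list who could have bid, who did bid, or which items went unsold. If a reserve price or an entry cost keeps some bidders out, such a register is a truncated sample from a mixture with unknown weights.

\citet{qi2025} classifies what truncated prices identify when they are accompanied by the number of potential bidders $N$ or by the number of active bidders $N^+$. That classification leaves two questions. The first is whether any count of bidders is needed. The second concerns the cases with varying $N$ in which point identification was not obtained: two yield a finite identified set, and two yield no identification. This paper addresses both questions. Throughout, $k$ is the number of values that $N$ takes.

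I first suppose that the econometrician sees the price of each completed sale and nothing else. In first-price auctions with a known support of $N$ and $k\ge3$, prices identify the screening thresholds, the entry cost, the distribution of $N$, and the value distribution above the lowest threshold. This holds under both sources of truncation and requires no rank condition. With an entry cost, three cannot be replaced by two. If the support is unknown, the conclusion holds outside a null set that can be recognized from the price distribution. In second-price auctions with an entry cost, the support may be completely unknown, and prices identify the model exactly when $k\ge2$.

I then return to the information structures of \citet{qi2025}. The finite set in Theorem 5 of that paper is a singleton. The finite set in its Theorem 8 has at most two elements and is a singleton when $k\ge3$. For every pair of values of $N$, I construct an example with exactly two elements. The negative results for second-price auctions in its Theorems 4 and 9 depend on auctions with a single potential bidder, and both become point identification once $N\ge2$. In particular, its Theorem 10 needs neither an observed entry cost nor a consecutive support. Table \ref{tab:summary} gives the comparison, with $\Tobs$ the observed price and $L^{\mathrm{invalid}}$ the number of unsold items.

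\begin{table}[ht]
\centering\small
\caption{Identification with a Varying Number of Potential Bidders}\label{tab:summary}
\begin{tabular}{lllllc}
\toprule
Truncation & Data & Format & \citet{qi2025} & This paper & Theorem\\
\midrule
Reserve & $\Tobs$ & First & -- & Point ID if $k\ge3$ & 1\\
& $\Tobs$ & Second & -- & Not ID & 2\\
& $\Tobs,N^+$ & Second & Not ID & Point ID if $N\ge2$ & 3\\
& $\Tobs,N^+,L^{\mathrm{invalid}}$ & Second & Finite set & Point ID & 3\\
\midrule
Entry cost & $\Tobs$ & First & -- & Point ID if $k\ge3$ (sharp) & 4\\
& $\Tobs$ & Second & -- & Point ID iff $k\ge2$ & 5\\
& $\Tobs,N$ & First & Finite set & At most two points (sharp); & 6\\
& & & & point ID if $k\ge3$ & \\
& $\Tobs,N^+$ & Second & Not ID & Point ID if $N\ge2$ & 7\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.95\textwidth}{\footnotesize Theorems 1, 4, and 5 use value densities of class $C^1$, $C^\infty$, and $C^4$, respectively. The other theorems use only continuity. The entries for Theorems 1 and 4 hold for every structure when the support of $N$ is known, and for generic structures when it is not.}
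\end{table}

Section 2 discusses earlier work. Section 3 sets out the model and three lemmas common to both environments. Sections 4 and 5 treat reserve prices and entry costs, and Section 6 concludes. The appendix contains the proofs.

\section{Related Literature}

Three lines of work are relevant. The first concerns truncated prices. \citet{sw2011} identify first-price auctions with a binding reserve and unobserved $N$ from winning bids and the number of active bidders. \citet{qi2025} treats both formats and both sources of truncation, and I adopt the model and quantile notation of that paper. I also borrow three of its devices: conditioning on the largest value of $N^+$, the polynomial equation behind its Theorem 5, and the change of ranks that underlies its non-identification results for fixed $N$.

The second concerns unobserved competition. \citet{song2004}, \citet{ahs2010}, and \citet{fl2022} use additional bids, proxies, or instruments, while \citet{adams2007} takes the distribution of $N$ as known. The closest paper is \citet{gl2026}, which identifies first-price auctions from winning bids. Two ideas used below are theirs: reading competition from discontinuities of the winning bid density and its derivative, and recovering values recursively from the top of the support. The recursion in turn builds on \citet{gpv2009}. In their benchmark model nothing is truncated, and the highest value is found from the condition that the mixture weights sum to one. Truncation removes this equation. Their extension to buyer uncertainty covers a binding reserve under testable conditions. It assumes that failed auctions are observed, that the support of $N$ is consecutive, and that the participation probability does not depend on $N$. I make none of these three assumptions. Lemma 2(ii) replaces the missing equation, and Lemma 3 carries the recursion through the crossings of bid functions that entry costs create.

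The third concerns costly entry. I use the model of \citet{samuelson1985}, in which bidders know their values when they decide to enter. \citet{xu2013} studies this model with both bidder counts observed. \citet{msx2013}, \citet{gentryli2014}, and \citet{mmx2026} allow entry on the basis of imperfect signals, and also use data on participation. My entry model is narrower than theirs, but Theorems 4 and 5 recover the entry cost without observing any bidder count.

\section{Model and Information Structures}

\subsection{Motivating Example}

Let values be uniform on $[0,1]$, let the reserve price be zero, and let entry cost $c=1/64$. With $n$ potential bidders, types above $c^{1/n}$ enter. In a first-price auction, type $v$ bids $\frac{n-1}{n}(v-cv^{1-n})$. Table \ref{tab:example} compares $n=2$ with $n=3$.

\begin{table}[ht]
\centering
\caption{Two levels of competition}\label{tab:example}
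\begin{tabular}{cccc}
\toprule
$n$ & Entry threshold & Bid of type $1/4$ & Bid of type $1$\\
\midrule
2 & $1/8$ & $3/32$ & $63/128$\\
3 & $1/4$ & $0$ & $84/128$\\
\bottomrule
\end{tabular}
\end{table}

Suppose the two kinds of auction are pooled. The second-price density jumps up at $1/8$ and $1/4$, and the first-price density jumps down at $63/128$ and $84/128$. Each jump isolates one component of the mixture, and this is the information I use. The table also shows a complication: the two bid functions cross, so more competition does not raise every bid.

\subsection{Observables and Information Structures}

An auction has $N$ risk-neutral potential bidders, a reserve price $R$, and an entry cost $c$. Values are independent draws from $F$ and are independent of $N$. Each bidder knows $N$ and her own value, but not the entry decisions of the others. The support of $N$ is a finite set $S=\{n_1<\dots<n_k\}$, with $p_n=\PP(N=n)$ and $\bar N=n_k$. Unless stated otherwise, $n_1\ge2$.

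I maintain that $F$ has a continuous, strictly positive density $f$ on its support $[\underline v,\bar v]\subset[0,\infty)$, that $R$ and $c$ are common to all auctions, and that bidders follow the symmetric increasing equilibrium. The two environments are as follows.

\medskip
\noindent\textbf{Assumption R:} \textit{$c=0$ and $\underline v<R<\bar v$.}

\smallskip
\noindent\textbf{Assumption E:} \textit{$0<c<\bar v-R$.}
\medskip

An auction appears in the data only if it ends in a sale. The distributions of $\Tobs$, of $N^+$, and of $N$ when it is recorded are therefore conditional on a sale. I write $\PP^+$ for this conditional probability and put $w_n=p_n/\PP(\text{sale})$. Observing $L^{\mathrm{invalid}}$ means knowing $\PP(\text{sale})$. Otherwise $\sum_nw_n$ is unknown. The reserve price is the lower end of the support of $\Tobs$, so it is always identified.

\subsection{Screening and Quantile Representation}

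Let $V=F^{-1}$. The equilibrium is standard \citep{rs1981,samuelson1985}; see Lemma 1 of \citet{qi2025} for the quantile form. In either format, a bidder of rank $\alpha$ is active when $\alpha\ge\alpha_n^*$, where $\alpha_n^*\in(0,1)$ is the unique solution of
\begin{equation}\label{eq:threshold}
\bigl(V(\alpha_n^*)-R\bigr)(\alpha_n^*)^{n-1}=c .
\end{equation}
Write $v_n^*=V(\alpha_n^*)$. The threshold equals $\alpha^*=F(R)$ under Assumption R and is strictly increasing in $n$ under Assumption E.

In a first-price auction an active bidder bids $b_n=V-y_n$, where
\begin{equation}\label{eq:bid}
y_n(\alpha)=\alpha^{1-n}U_n(\alpha),\qquad U_n(\alpha)=c+\int_{\alpha_n^*}^{\alpha}V'(s)s^{n-1}\,ds .
\end{equation}
Equivalently, $b_n(\alpha_n^*)=R$ and
\begin{equation}\label{eq:foc}
\alpha b_n'(\alpha)=(n-1)\bigl(V(\alpha)-b_n(\alpha)\bigr).
\end{equation}
Let $\bar b_n=b_n(1)$ and $d_n=\bar v-\bar b_n$. Let $A_n$ be the inverse of $b_n$, extended by $A_n(t)=1$ for $t\ge\bar b_n$. Then
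\begin{equation}\label{eq:mix}
\PP^+(\Tobs>t)=\sum_{n\in S}w_n\bigl(1-A_n(t)^n\bigr),\qquad t\ge R .
\end{equation}

In a second-price auction active bidders bid their values, and a lone active bidder pays $R$. Let $\phi_n(x)=nx^{n-1}-(n-1)x^n$. The price has an atom at $R$ and, on $(R,\bar v)$, the density
\begin{equation}\label{eq:sp}
g(t)=\sum_{n\in S:\ v_n^*\le t}w_n\,\phi_n'(F(t))f(t),\qquad \phi_n'(x)=n(n-1)x^{n-2}(1-x).
\end{equation}

A \emph{structure} is a tuple $(F,R,c,p)$. Its \emph{primitives} are $c$, the distribution $p$ of $N$, the thresholds $(\alpha_n^*)_{n\in S}$, and the restriction of $V$ to $[\alpha_{n_1}^*,1]$. Lower quantiles do not affect the data. The identified set consists of the primitives of all structures that satisfy the assumptions in force and generate the observed distribution. When two structures are compared, tildes mark the second.

\subsection{The Upper End of First-Price Data}

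Three lemmas drive the first-price results. Put $a_1=V'(1)=1/f(\bar v)$ and $a_2=V'(1)+V''(1)$. At an endpoint, a second derivative is understood as the corresponding coefficient of a one-sided second-order Taylor expansion.

\begin{lemma}
In first-price auctions, $\bar b_n$ is strictly increasing in $n$, and the price density is $g=\sum_{n\in S}g_n$, where $g_n$ vanishes above $\bar b_n$ and
\begin{equation}\label{eq:gn}
g_n(t)=\frac{nw_n}{n-1}\,\frac{A_n(t)^n}{V(A_n(t))-t},\qquad R<t\le\bar b_n .
\end{equation}
With $\sigma_n=(\log g_n)'(\bar b_n)$,
\begin{equation}\label{eq:jump}
g_n(\bar b_n)=\frac{nw_n}{(n-1)d_n},\qquad (n-1)\sigma_n=\frac{2n-1}{d_n}-\frac{a_1}{d_n^2}.
\end{equation}
If $V''(1)$ exists, then so does $\tau_n=(\log g_n)''(\bar b_n)$, and
\begin{equation}\label{eq:jump2}
(n-1)^2\tau_n=\frac{(2n-1)(n-1)}{d_n^2}-\frac{(4n-3)a_1+a_2}{d_n^3}+\frac{2a_1^2}{d_n^4}.
\end{equation}
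The distribution of $\Tobs$ determines $k$ and the values of $\bar b_{n_i}$, $g_{n_i}(\bar b_{n_i})$, and $\sigma_{n_i}$ for $i=1,\dots,k$. If $f\in C^1$, it also determines $\tau_{n_i}$.
\end{lemma}

The first formula in \eqref{eq:jump} is the jump formula of \citet{gl2026}, with $w_n$ in place of $p_n$. It gives the weights once $S$ and $\bar v$ are known. To allow for an unknown support, consider the equations
\begin{equation}\label{eq:generic}
(\tilde n_i-1)\sigma_{n_i}=\frac{2\tilde n_i-1}{v-\bar b_{n_i}}-\frac{\tilde a}{(v-\bar b_{n_i})^2},\qquad i=1,\dots,k,
\end{equation}
in the unknowns $v>\bar b_{\bar N}$, $\tilde a>0$, and integers $2\le\tilde n_1<\dots<\tilde n_k$. Call a structure \emph{generic} if $(\bar v,a_1,n_1,\dots,n_k)$ is the only solution. Whether this holds depends only on the price distribution.

\begin{lemma}
Consider first-price auctions under Assumption R or E.
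\begin{enumerate}
\item[(i)] If $k\ge2$, at most two values of $\bar v$ are compatible with given $S$ and $(\bar b_n,\sigma_n)_{n\in S}$.
\item[(ii)] If $k\ge3$, two structures for which $V''(1)$ and $\tilde V''(1)$ exist, and which share $S$ and $(\bar b_n,\sigma_n,\tau_n)_{n\in S}$, have the same $\bar v$.
\item[(iii)] Fix $S$ with $k\ge3$, and fix $a_1$. There is a Lebesgue null set in $\mathbb R^k$ such that every structure whose vector $(d_n)_{n\in S}$ lies outside it is generic. Moreover, every structure with $k\ge3$ belongs to a $k$-parameter family of smooth perturbations of $F$ in which almost every member is generic.
\end{enumerate}
\end{lemma}

Part (ii) is the central step. A false value of $\bar v$ would force a certain strictly convex function to meet a line three times. The next lemma shows that $\bar v$ is the only missing number.

\begin{lemma}
Suppose two first-price structures have the same $S$, the same $\bar v$, and the same distribution of $\Tobs$. If both satisfy Assumption R, or both satisfy Assumption E with $C^\infty$ densities, then they have the same primitives.
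\end{lemma}

\section{Identification with Binding Reserve Prices}

Assumption R holds throughout this section.

\subsection{Transaction Prices Alone}

\begin{theorem}
Suppose only $\Tobs$ is observed in first-price auctions.
\begin{enumerate}
\item[(i)] If $S$ is known, $k\ge3$, and $f\in C^1$, the primitives are point identified.
\item[(ii)] If $S$ is known and $k\ge2$, the identified set has at most two elements.
\item[(iii)] If $S$ is unknown and $k\ge3$, the primitives of every generic structure are point identified among all structures, generic or not.
\end{enumerate}
\end{theorem}

Theorems 3 and 4 of \citet{qi2025} recover the threshold and the value distribution from a bidder count for every sale. Theorem 1 uses no count. Since the number of jumps reveals $k$, knowing $S$ can mean as little as knowing that $S=\{2,\dots,\bar N\}$ for some unknown $\bar N$. Some variation in $N$ is necessary, by Theorem 1 of \citet{qi2025}. Note also that the share of unsold items, $\sum_np_n(\alpha^*)^n$, is identified although no unsold item is ever seen.

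The second-price format is different, because all components of the mixture have the same support.

\begin{theorem}
Suppose only $\Tobs$ is observed in second-price auctions. Every finitely supported distribution of $N$ on $\{2,3,\dots\}$ is compatible with the data. If $k\ge2$, then $\alpha^*$ is not identified, even when $S$ is known.
\end{theorem}

This is the truncated version of a known obstacle \citep{song2004,adams2007}. I include it for comparison with Theorem 5.

\subsection{Observed Number of Active Bidders}

\begin{theorem}
Suppose $(\Tobs,N^+)$ is observed in second-price auctions and $S$ is unknown.
\begin{enumerate}
\item[(i)] If $N\ge2$ is maintained, the primitives are point identified. The threshold is $\alpha^*=z_0/(z_0-1)$, where $z_0$ is the largest real zero of the polynomial $\sum_{j\ge1}j\,\PP^+(N^+=j)z^{j-1}$.
\item[(ii)] If $N=1$ is also allowed, $\bar N\ge2$, and $L^{\mathrm{invalid}}$ is observed, the primitives are point identified. The same formula holds with $z_0$ the largest real zero of the generating function of the number of active bidders, unsold items included.
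\end{enumerate}
\end{theorem}

Part (i) shows that the counterexample for Theorem 4 of \citet{qi2025} cannot be built without a single-bidder auction. Part (ii) shows that only one root of the polynomial in Theorem 5 of that paper is admissible.

\subsection{Summary}

With a binding reserve, variation in competition need not be observed in the first-price format, since it moves the highest bid. In the second-price format it leaves no such trace in prices. There, the distribution of $N^+$ alone determines the threshold when $N\ge2$.

\section{Identification with Entry Costs}

Assumption E holds throughout this section.

\subsection{Transaction Prices Alone}

\begin{theorem}
Suppose only $\Tobs$ is observed in first-price auctions, and value densities are $C^\infty$.
\begin{enumerate}
\item[(i)] If $S$ is known and $k\ge3$, the primitives, including $c$, are point identified.
\item[(ii)] If $S$ is known and $k=2$, the identified set has at most two elements. For every such $S$, some structure attains this bound.
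\item[(iii)] If $S$ is unknown and $k\ge3$, the primitives of every generic structure are point identified among all structures, generic or not.
\end{enumerate}
\end{theorem}

Smoothness beyond $C^1$ is used only where bid functions cross. At such a price several components of the mixture involve the same rank, and none can be subtracted before the others. The proof shows that two solutions could separate there only at a polynomial rate, which is impossible for smooth functions that agree on one side.

\begin{theorem}
Suppose only $\Tobs$ is observed in second-price auctions, $S$ is unknown, and value densities are $C^4$. The primitives, including $c$ and the distribution of $N$, are point identified if and only if $k\ge2$.
\end{theorem}

In contrast with Theorem 2, an entry cost gives each level of competition its own threshold. The behavior of the price density on the two sides of the second threshold determines $n_1$, $n_2$, and $c$ in closed form. The other primitives follow by moving upward from one threshold to the next.

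\subsection{Observed Number of Potential or Active Bidders}

The last two theorems require only a continuous density.

\begin{theorem}
Suppose $(\Tobs,N)$ is observed in first-price auctions.
\begin{enumerate}
\item[(i)] If $k\ge2$, the identified set has at most two elements.
\item[(ii)] If $k\ge3$, the primitives are point identified.
\item[(iii)] For all integers $2\le m<n$, there are two structures with $S=\{m,n\}$ and $C^\infty$ densities that generate the same distribution of $(\Tobs,N)$ but differ in $c$, in $\bar v$, and in both thresholds.
\end{enumerate}
\end{theorem}

Theorem 6 gives the exact worst-case size of the finite set in Theorem 8 of \citet{qi2025}. Part (iii) matches the entire distribution of the data, so the second solution cannot be removed by using more moments. It also separates the two sources of truncation. Two observed values of $N$ always suffice under a binding reserve \citep[Theorem 3]{qi2025}, whereas an entry cost can require three.

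\begin{theorem}
Suppose $(\Tobs,N^+)$ is observed in second-price auctions, and neither $S$ nor $c$ is known. If $N\ge2$ is maintained, the primitives are point identified. If $N=1$ is also allowed and $\bar N\ge3$, then $c$ is still point identified, as are $\alpha_n^*$ and $V$ on $[\alpha_n^*,1]$ for every $n\in S$ with $n\ge2$.
\end{theorem}

Among supports with $k\ge2$, the failure to identify $c$ in Theorem 9 of \citet{qi2025} is thus confined to $S=\{1,2\}$.

\subsection{Summary}

Thresholds that move with competition have opposite effects in the two formats. In second-price auctions they separate the components of the mixture, and two levels of competition suffice. In first-price auctions they make bid functions cross, and they leave a range of types that bid only in the least competitive auctions. Three levels are then needed in general, whether or not $N$ is observed.

\section{Conclusion}

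When competition varies, the prices of completed sales can identify an auction model without any record of participation. Of the four combinations of format and source of truncation, only the second-price auction with a binding reserve always needs more data, and there the number of active bidders is enough when $N\ge2$.

Three questions about first-price auctions remain open. I do not know whether the bound of two in Theorem 1(ii) is attained, whether identification can actually fail at non-generic structures when $S$ is unknown, or how far the smoothness in Theorems 1(i) and 4 can be weakened. The results also concern population distributions. Several arguments use derivatives of a density at its jumps, so estimation is likely to be demanding and needs separate study.

\newpage
\section*{Appendix}

Throughout, $D=\alpha\,d/d\alpha$ and $a(\alpha)=DV(\alpha)$.

\subsection*{Proof of Lemma 1}

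By \eqref{eq:bid}, $d_n=c+\int_{v_n^*}^{\bar v}F(v)^{n-1}dv$. This is strictly decreasing in $n$, so $\bar b_n$ is strictly increasing. Differentiating \eqref{eq:mix} and using \eqref{eq:foc} gives \eqref{eq:gn}, and hence the first formula in \eqref{eq:jump}.

Put $t=b_n(\alpha)$ and $y=y_n(\alpha)$. Then $\log g_n=\text{const}+n\log\alpha-\log y$, while $Dy=a-(n-1)y$ and $(n-1)\,d/dt=y^{-1}D$. Therefore
\[
(n-1)(\log g_n)'=\frac{2n-1}{y}-\frac{a}{y^2},
\]
which gives $\sigma_n$ at $\alpha=1$. If $V\in C^2$, differentiating again gives
\[
(n-1)^2(\log g_n)''=\frac1y\left[\Bigl(-\frac{2n-1}{y^2}+\frac{2a}{y^3}\Bigr)\bigl(a-(n-1)y\bigr)-\frac{Da}{y^2}\right],
\]
which is \eqref{eq:jump2} at $\alpha=1$. In general $A_n$ is $C^2$ by \eqref{eq:foc}, and its first two derivatives at $\bar b_n$ depend only on $n$, $d_n$, and $a_1$. By \eqref{eq:gn}, a second-order expansion of $V$ at $1$ thus yields one of $\log g_n$, with the same coefficients as in the $C^2$ case.

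Finally, if $f\in C^{r-1}$, then $g_n$ is $C^r$ on $(R,\bar b_n]$, and every other component is $C^r$ in a two-sided neighborhood of $\bar b_n$. So the discontinuities of $g$ above $R$ are exactly the $k$ points $\bar b_n$. The jumps of $g,\dots,g^{(r)}$ at $\bar b_n$ give the left derivatives of $g_n$ there. \hfill$\blacksquare$

\subsection*{Proof of Lemma 2}

\emph{Part (i).} By \eqref{eq:jump}, $a_1=P_n(\bar v)$ for every $n\in S$, where
\[
P_n(v)=(2n-1)(v-\bar b_n)-(n-1)\sigma_n(v-\bar b_n)^2 .
\]
This polynomial vanishes at $\bar b_n$ with positive slope. A polynomial of degree at most two cannot have positive slope at two distinct zeros, so $P_m\ne P_n$ for $m\ne n$. Hence $\bar v$ is one of at most two zeros of $P_m-P_n$.

\emph{Part (ii).} Suppose the upper bounds are $\bar v$ and $\bar v+\delta$ with $\delta>0$. In this part write $a$ and $\tilde a$ for $a_1$ and $\tilde a_1$. For $n\in S$ let $\mu=\tilde d_n/d_n>1$, so that $d_n=\delta/(\mu-1)$. The $k$ values of $\mu$ are distinct. Equating the two expressions for $\sigma_n$ gives
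\begin{equation}\label{eq:z}
(2n-1)\delta=z(\mu),\qquad z(\mu):=a\mu-\tilde a/\mu .
\end{equation}
Equate the two expressions \eqref{eq:jump2}, multiply by $2\delta d_n^3$, and eliminate $n$ by \eqref{eq:z}. The result is
\[
z(z-\delta)\frac{\mu+1}{\mu^2}-2(2z-\delta)\Bigl(a-\frac{\tilde a}{\mu^3}\Bigr)+4(\mu-1)\Bigl(a^2-\frac{\tilde a^2}{\mu^4}\Bigr)=2\delta\Bigl(a_2-\frac{\tilde a_2}{\mu^3}\Bigr).
\]
Expand the left side and move the terms in $\mu^0$ and $\mu^{-3}$ to the right. This gives
\begin{equation}\label{eq:H}
H(\mu):=a^2\mu+\frac{a(2\tilde a-\delta)}{\mu}+\frac{\tilde a(2a+\delta)}{\mu^2}+\frac{\tilde a^2}{\mu^4}=C_0+\frac{C_1}{\mu^3},
\end{equation}
where $C_0$ and $C_1$ do not depend on $n$. Equation \eqref{eq:H} holds at three points. By Rolle's theorem, $\mu^4H'(\mu)+3C_1$ has two zeros between them, so $(\mu^4H')'$ has one. However,
\begin{align*}
(\mu^4H')'&=4a^2\mu^3-2a(2\tilde a-\delta)\mu-2\tilde a(2a+\delta)+4\tilde a^2\mu^{-2}\\
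&=4z^2+2\delta\mu z+a\mu(\mu-1)(4z-2\delta).
\end{align*}
The function $z$ is increasing, so \eqref{eq:z} gives $z\ge3\delta$ on the interval spanned by the three points. Also $\mu>1$ there. The last expression is therefore positive, a contradiction.

\emph{Part (iii).} There are countably many vectors $(\tilde n_i)$, so fix one. Put $\delta=v-\bar v$ and $x_i=d_{n_i}$. By \eqref{eq:jump}, equation \eqref{eq:generic} reads
\[
(\tilde n_i-1)(x_i+\delta)^2\bigl((2n_i-1)x_i-a_1\bigr)=(n_i-1)x_i^2\bigl((2\tilde n_i-1)(x_i+\delta)-\tilde a\bigr).
\]
If $\delta\ne0$, the two sides differ at $x_i=0$, so there are finitely many solutions $x_i$ for each $(\delta,\tilde a)$. The solutions $(x,\delta,\tilde a)$ with $\delta\ne0$ thus form a semialgebraic set of dimension at most two. Its projection on $x\in\mathbb R^k$ is null because $k\ge3$.

If $\delta=0$, put $\nu_i=1/(n_i-1)$ and $\tilde\nu_i=1/(\tilde n_i-1)$. The equation becomes $(\nu_i-\tilde\nu_i)x_i=\nu_ia_1-\tilde\nu_i\tilde a$. If $\tilde n_i=n_i$ for all $i$, this is the true solution. If equality holds for some indices but not all, then $\tilde a=a_1$ and some $x_i$ equals $a_1$. If it holds for none, $x$ lies on a fixed line. The last two cases are null.

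For the final claim, replace $F$ by $F+\sum_{l=1}^k\epsilon_l\zeta_l$, where $\epsilon$ is small and the $\zeta_l$ are smooth with compact support in $(v_{\bar N}^*,\bar v)$. This leaves $a_1$ and the thresholds unchanged, and $\partial d_n/\partial\epsilon_l=(n-1)\int F^{n-2}\zeta_l$ at $\epsilon=0$. The functions $F^{n-2}$, $n\in S$, are linearly independent, so the $\zeta_l$ can be chosen to make this matrix invertible. Then $\epsilon\mapsto(d_n)_{n\in S}$ is a local diffeomorphism, and the preimage of a null set is null. \hfill$\blacksquare$

\subsection*{Proof of Lemma 3}

By \eqref{eq:jump}, $w_n=\tilde w_n$ for all $n$, so $p=\tilde p$. Let $e=V-\tilde V$. Let $\alpha_0$ be the smallest point of $[\max\{\alpha_{n_1}^*,\tilde\alpha_{n_1}^*\},1]$ such that $e=0$ on $[\alpha_0,1]$. The highest bids agree, so \eqref{eq:foc} gives
\begin{equation}\label{eq:diff}
b_n(\alpha)-\tilde b_n(\alpha)=-(n-1)\alpha^{1-n}\int_\alpha^1e(s)s^{n-2}\,ds
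\end{equation}
wherever both bids are defined.

Let $S_0=\{n\in S:\max\{\alpha_n^*,\tilde\alpha_n^*\}<\alpha_0\}$. For $n\notin S_0$, the two bid functions agree down to the larger threshold, where both must then equal $R$. Hence $\alpha_n^*=\tilde\alpha_n^*$ and $A_n=\tilde A_n$. If $S_0$ is empty, the primitives coincide by \eqref{eq:foc} and \eqref{eq:threshold}.

Suppose $S_0$ is not empty. Let $t_0=\max_{n\in S_0}b_n(\alpha_0)>R$, and let $J$ be the set of maximizers. For $n\in S_0\setminus J$, we have $A_n=\tilde A_n$ on $[b_n(\alpha_0),\infty)$, which is a neighborhood of $t_0$. So \eqref{eq:mix} gives
\begin{equation}\label{eq:J}
\sum_{n\in J}w_n\bigl(A_n(t)^n-\tilde A_n(t)^n\bigr)=0\qquad\text{for $t$ near $t_0$.}
\end{equation}
I show that $e$ vanishes just below $\alpha_0$, contradicting the minimality of $\alpha_0$.

If $J=\{n\}$, then $A_n=\tilde A_n$ near $t_0$, and the claim follows from \eqref{eq:foc}. Under Assumption R this is the only case, since $y_n(\alpha_0)=\int_{\alpha^*}^{\alpha_0}V'(s)(s/\alpha_0)^{n-1}ds$ is strictly decreasing in $n$.

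Now let $|J|\ge2$, with $V$ and $\tilde V$ of class $C^\infty$. Then $\alpha_0<1$, because the $\bar b_n$ are distinct. Put $M(x)=\max_{[\alpha_0-x,\alpha_0]}|e|$. For $t$ slightly below $t_0$, put $x_n=\alpha_0-A_n(t)$. Since $\tilde A_n$ is Lipschitz near $t_0$, \eqref{eq:diff} gives $|A_n(t)-\tilde A_n(t)|=O(x_nM(x_n))$. Differentiate \eqref{eq:J} and use \eqref{eq:gn}, first replacing $V$ by $\tilde V$ and then $A_n$ by $\tilde A_n$. This yields
\[
\sum_{n\in J}K_n(t)\,e(\alpha_0-x_n)=O\Bigl(\sum_{n\in J}x_nM(x_n)\Bigr),\qquad K_n(t)=\frac{g_n(t)}{\tilde V(A_n(t))-t},
\]
where each $K_n$ is bounded and bounded away from zero.

Let $l=\min J$. For $n\in J$ we have $b_n'(\alpha_0)=(n-1)(V(\alpha_0)-t_0)/\alpha_0$, so $x_n/x_l\to(l-1)/(n-1)$ as $t\uparrow t_0$. There is thus $q<1$ with $x_n\le qx_l$ for all $n\in J\setminus\{l\}$ and $t$ close to $t_0$. Solving for the term $n=l$ gives a constant $C$ such that, for all small $x$,
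\[
|e(\alpha_0-x)|\le CM(qx)+CxM(x).
\]
The right side is nondecreasing in $x$, so it also bounds $M(x)$. Hence $M(x)\le2CM(qx)$ for small $x$, and $M(x)\le(2C)^iM(q^ix)$ for every $i$. The function $e$ is $C^\infty$ and vanishes to the right of $\alpha_0$, so $M(x)=O(x^r)$ for every $r$. Choose $r$ with $2Cq^r<1$ and let $i\to\infty$. Then $M(x)=0$. \hfill$\blacksquare$

\subsection*{Proof of Theorem 1}

By Lemma 1, observationally equivalent structures share $k$, the points $\bar b_{n_i}$, and the slopes $\sigma_{n_i}$. With $C^1$ densities they also share the $\tau_{n_i}$. In case (i), Lemma 2(ii) determines $\bar v$. In case (ii), Lemma 2(i) leaves at most two values of $\bar v$. In case (iii), every equivalent structure supplies a solution of \eqref{eq:generic}, so it has the true $S$ and $\bar v$. By Lemma 3, each pair $(S,\bar v)$ corresponds to at most one element of the identified set. \hfill$\blacksquare$

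\subsection*{Proof of Theorem 2}

When all auctions have the same threshold $\alpha$, the price equals $R$ with probability $s(p,\alpha)$, and $\PP^+(\Tobs>t\mid\Tobs>R)=\Psi_{p,\alpha}(F(t))$ for $t\ge V(\alpha)$, where
\[
s(p,\alpha)=\frac{\sum_np_n\,n\alpha^{n-1}(1-\alpha)}{\sum_np_n(1-\alpha^n)},\qquad
\Psi_{p,\alpha}(x)=\frac{\sum_np_n(1-\phi_n(x))}{\sum_np_n(1-\phi_n(\alpha))}.
\]
Take any $\tilde p$. The function $s(\tilde p,\cdot)$ is continuous on $(0,1)$ with limits $0$ and $1$, so some $\tilde\alpha$ satisfies $s(\tilde p,\tilde\alpha)=s(p,\alpha)$.

The function $\Psi_{p,\alpha}$ has a negative derivative on $[\alpha,1)$, and it equals $(1-x)^2$ times a polynomial that is positive on $[\alpha,1]$. Its square root is therefore a $C^\infty$ diffeomorphism from $[\alpha,1]$ onto $[0,1]$. It follows that $\tilde F=\Psi_{\tilde p,\tilde\alpha}^{-1}\circ\Psi_{p,\alpha}\circ F$ has a positive density on $[V(\alpha),\bar v]$, as smooth as $f$. Extend $\tilde F$ to $[\underline v,\bar v]$ with the same properties. Then $(\tilde F,\tilde p)$ generates the same prices.

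Finally, $s(p,\alpha)$ is a weighted average of the numbers $n/\sum_{i=0}^{n-1}\alpha^{-i}$, which decrease strictly in $n$. If $k\ge2$ and $\tilde p$ is obtained by raising $p_{n_1}$ and renormalizing, then $s(\tilde p,\alpha)>s(p,\alpha)$. So $\tilde\alpha\ne\alpha$. \hfill$\blacksquare$

\subsection*{Proof of Theorem 3}

Let $P(x)=\sum_np_nx^n$ and $x(z)=\alpha^*+(1-\alpha^*)z$. The number of active bidders has generating function $P(x(z))$, and $N^+$ has generating function
\[
\frac{P(x(z))-P(\alpha^*)}{1-P(\alpha^*)}.
\]
The polynomial in part (i) is the derivative of the latter, so it is a positive multiple of $P'(x(z))$. If $N\ge2$, then $P'(0)=0$ and $P'>0$ on $(0,\infty)$. Its largest real zero therefore solves $x(z_0)=0$, which gives $\alpha^*=z_0/(z_0-1)$. In part (ii), $P(x(z))$ is observed, $P(0)=0$, and $P>0$ on $(0,\infty)$, so the same conclusion holds.

Given $\alpha^*$, a change of variable determines $P'$ up to scale, and the conditions $P(0)=0$ and $P(1)=1$ determine $p$. Conditional on $N^+=\bar N$, the price has distribution function $\phi_{\bar N}\bigl((F(t)-\alpha^*)/(1-\alpha^*)\bigr)$. Inverting $\phi_{\bar N}$ gives $F$ on $[R,\bar v]$. \hfill$\blacksquare$

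\subsection*{Proof of Theorem 4}

Parts (i) and (iii), and the bound in part (ii), follow from Lemmas 1--3 exactly as in the proof of Theorem 1. The bound is attained by the structures of Theorem 6(iii), which are constructed below without using this theorem. \hfill$\blacksquare$

\subsection*{Proof of Theorem 5}

By \eqref{eq:sp}, the discontinuities of $g$ in $(R,\bar v)$ are exactly $v_{n_1}^*<\dots<v_{n_k}^*$. So $k$ and these values are identified. Suppose $k\ge2$, and put $\Delta=n_2-n_1$. Just below and just above $v_{n_2}^*$, the density is given by
\[
g^-=w_{n_1}n_1(n_1-1)F^{n_1-2}(1-F)f\qquad\text{and}\qquad g^+=g^-\,(1+CF^{\Delta}),
\]
for a constant $C>0$. Both expressions are $C^4$ on a two-sided neighborhood of $v_{n_2}^*$. Their derivatives of order at most four at that point are one-sided derivatives of $g$, and are thus identified. Define
\begin{align*}
z&=\log(g^+/g^--1)=\text{const}+\Delta\log F,\\
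Q&=\log(g^-/z')=\text{const}+(n_1-1)\log F+\log(1-F).
\end{align*}
At $v_{n_2}^*$, the data determine four derivatives of $z$ and three of $Q$. Since $z'>0$, they determine the first three derivatives $Q_1,Q_2,Q_3$ of $Q$ with respect to $z$. Put $\alpha=\alpha_{n_2}^*$. Using $d/dz=\Delta^{-1}F\,d/dF$,
\[
Q_1=\frac1\Delta\Bigl(n_1-1-\frac{\alpha}{1-\alpha}\Bigr),\qquad
Q_2=-\frac{\alpha}{\Delta^2(1-\alpha)^2},\qquad
Q_3=-\frac{\alpha(1+\alpha)}{\Delta^3(1-\alpha)^3}.
\]
Hence $-Q_3^2/Q_2^3=(1+\alpha)^2/\alpha$. The right side is strictly decreasing on $(0,1)$, so $\alpha$ is identified. Then $Q_2$ gives $\Delta$, and $Q_1$ gives $n_1$. Equation \eqref{eq:threshold} at $n_2$ gives $c$, and at $n_1$ it gives $\alpha_{n_1}^*$.

For $t\in[v_{n_i}^*,v_{n_{i+1}}^*]$, with $v_{n_{k+1}}^*:=\bar v$, integrating \eqref{eq:sp} gives
\begin{equation}\label{eq:up}
\int_{v_{n_i}^*}^tg=\sum_{l\le i}w_{n_l}\bigl[\phi_{n_l}(F(t))-\phi_{n_l}(\alpha_{n_i}^*)\bigr].
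\end{equation}
Taking $i=1$ and $t=v_{n_2}^*$ gives $w_{n_1}$, and then \eqref{eq:up} gives $F$ on the first interval. Now let $i\ge2$. Suppose $F$ is known on $[v_{n_1}^*,v_{n_i}^*]$, and $(n_l,w_{n_l})$ is known for $l<i$. Then $\alpha_{n_i}^*=F(v_{n_i}^*)$ and $f(v_{n_i}^*)$ are known. Equation \eqref{eq:threshold} gives $n_i$, and the jump of $g$ gives $w_{n_i}$. The right side of \eqref{eq:up} is strictly increasing in $F(t)$, so $F$ is known on the next interval. By induction the primitives are identified, with $p_n=w_n/\sum_jw_j$.

If $k=1$, there is a single threshold. Apply the construction in the proof of Theorem 2 with $\tilde p$ concentrated on any $\tilde n\ge2$, and set $\tilde c=(v_{n_1}^*-R)\tilde\alpha^{\tilde n-1}$. The resulting structure satisfies Assumption E, has a $C^4$ density, and generates the same prices. \hfill$\blacksquare$

\subsection*{Proof of Theorem 6}

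\emph{Part (i).} Each term of \eqref{eq:mix} is now observed. Given $\bar v$, equation \eqref{eq:jump} determines $w_n$. This determines $A_n$, and hence $\alpha_n^*=A_n(R)$ and $b_n$. Then \eqref{eq:foc} and \eqref{eq:threshold} give $V$ and $c$. So $\bar v$ determines the primitives, and Lemma 2(i) applies.

\medskip
\emph{A change of ranks.} Both remaining parts use the following formulas. For $\theta_j>0$, define
\[
h_j(\alpha)=\Bigl(\frac{\alpha^j+\theta_j}{1+\theta_j}\Bigr)^{1/j},\qquad
\mu_j(\alpha)=1+\theta_j\alpha^{-j},\qquad
\Gamma_j=\mu_j^{(2j-1)/j}(1+\theta_j)^{-(j-1)/j}.
\]
Then $1-h_j^j=(1-\alpha^j)/(1+\theta_j)$ and $D\log h_j=1/\mu_j$. Suppose $(V,b_j)$ and $(\tilde V,\tilde b_j)$ satisfy \eqref{eq:foc} with $j$ bidders, and $\tilde b_j\circ h_j=b_j$. Put $y_j=V-b_j$, $U_j=\alpha^{j-1}y_j$, and $E_j=(\mu_j-1)y_j$. Differentiation gives $\tilde y_j\circ h_j=\mu_jy_j$, and therefore
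\begin{equation}\label{eq:transform}
\tilde V\circ h_j=V+E_j,\qquad
\frac{\tilde a\circ h_j}{\mu_j}=D(V+E_j)=\mu_ja-(2j-1)E_j,\qquad
\tilde U_j\circ h_j=\Gamma_jU_j .
\end{equation}
Now let $m<n$ and $\theta_m<\theta_n$. Since $h_j(\alpha)$ is a weighted power mean of $\alpha$ and $1$, we have $\alpha<h_m(\alpha)<h_n(\alpha)<1$ for $\alpha<1$. Thus $\psi=h_m^{-1}\circ h_n$ satisfies $\alpha\le\psi(\alpha)\le1$, and
\begin{equation}\label{eq:lambda}
\lambda:=D\log\psi=\frac{\mu_m\circ\psi}{\mu_n}\le\frac{\mu_m}{\mu_n}<1 .
\end{equation}

\emph{Part (ii).} Suppose two equivalent structures have upper bounds $\bar v$ and $\bar v+\delta$, with $\delta>0$. I show that $V''(1)$ and $\tilde V''(1)$ exist. The structures share every $g_n$, so Lemma 2(ii) then gives a contradiction.

Put $\theta_j=\delta/d_j$. By \eqref{eq:jump}, $\tilde w_j=(1+\theta_j)w_j$. Hence $\tilde A_j=h_j\circ A_j$, and \eqref{eq:transform} holds. Take $m<n$ in $S$, so that $\theta_m<\theta_n$. Near $1$,
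\[
\mu_nV-(\mu_n-1)b_n=\tilde V\circ h_n=\bigl(\mu_mV-(\mu_m-1)b_m\bigr)\circ\psi .
\]
The bid functions are $C^2$, so $V-\lambda\,V\circ\psi$ is $C^2$. For a constant $\gamma$, let
\[
u(\alpha)=V(\alpha)-V(1)+V'(1)(1-\alpha)-\gamma(1-\alpha)^2 .
\]
The function $u-\lambda\,u\circ\psi$ is $C^2$ and is $o(1-\alpha)$. Since $\psi'(1)=\lambda(1)$, its coefficient on $(1-\alpha)^2$ is a constant minus $\gamma(1-\lambda(1)^3)$. Choose $\gamma$ to make this coefficient zero, and fix $q\in(\lambda(1),1)$. For every $\epsilon>0$ and all $\alpha$ close enough to $1$,
\[
|u(\alpha)|\le|u(\psi(\alpha))|+\epsilon(1-\alpha)^2,\qquad 1-\psi(\alpha)\le q(1-\alpha).
\]
Iterating gives $|u(\alpha)|\le\epsilon(1-\alpha)^2/(1-q^2)$. So $V$ has a second-order expansion at $1$, and by \eqref{eq:transform} so does $\tilde V$.

\medskip
\emph{Part (iii).} The plan is to make the change of ranks produce the same $\tilde V$ for $j=m$ and $j=n$ on an upper range of types. I then use the types that enter only when $N=m$ to equalize entry costs across the two auctions.

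Let $r=n/m-1$ and $\rho=n/m-\eta$. Three parameters are chosen in order: a small $\eta\in(0,r/2]$ depending only on $(m,n)$, a small $\underline\alpha>0$ depending on $\eta$, and a small $\delta>0$. Set
\[
d_m=1,\qquad d_n=1/\rho,\qquad\theta_m=\delta,\qquad\theta_n=\rho\delta .
\]

\emph{Step 1: the compatibility equation.} Given a continuous function $a$ on $[\underline\alpha,1]$, define, for $j\in\{m,n\}$,
\[
V(\alpha)=-\int_\alpha^1\frac{a(s)}s\,ds,\qquad U_j(\alpha)=d_j-\int_\alpha^1a(s)s^{j-2}ds,\qquad b_j=V-\alpha^{1-j}U_j .
\]
A constant will be added to all values at the end. Each $b_j$ satisfies \eqref{eq:foc}, and $E_j=\theta_j\alpha^{1-2j}U_j$. I require
\begin{equation}\label{eq:compat}
V+E_n=(V+E_m)\circ\psi .
\end{equation}
Both sides equal $\delta$ at $\alpha=1$. Applying $D$ therefore shows that \eqref{eq:compat} is equivalent to
\begin{equation}\label{eq:fixed}
a=\lambda^2\,a\circ\psi+\frac{(2n-1)E_n-(2m-1)\lambda\,E_m\circ\psi}{\mu_n}.
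\end{equation}
By \eqref{eq:lambda}, $\lambda^2\le1-\kappa\delta$ for some $\kappa>0$ independent of $\delta\le1$. Use the norm $\sup_\alpha e^{-K(1-\alpha)}|a(\alpha)|$. Since $\psi(\alpha)\ge\alpha$, the right side of \eqref{eq:fixed} is an affine map of $a$ with Lipschitz constant at most $1-\kappa\delta+C\delta/K$ and constant term of norm at most $C\delta$. Here $C$ is independent of $\delta$ and $K$. Taking $K=2C/\kappa$ gives a unique solution, bounded uniformly in $\delta$.

The solution is $C^\infty$. To see this, let $\mathcal Lu=\lambda^2u\circ\psi$. Then $D^i\mathcal Lu$ equals $\lambda^{2+i}(D^iu)\circ\psi$ plus terms involving lower derivatives of $u$. So $\mathcal L$ is a contraction of $C^l$ in the norm $\sum_{i\le l}\epsilon^i\sup|D^iu|$, for small $\epsilon$. If $a\in C^{l-1}$, the last term of \eqref{eq:fixed} is in $C^l$, and applying $(I-\mathcal L)^{-1}$ shows that $a\in C^l$.

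\emph{Step 2: the limit as $\delta\to0$.} By the uniform bound and the Arzel\`a--Ascoli theorem, $V$, $y_m$, and $y_n$ converge uniformly along some sequence $\delta\to0$. From now on $\delta$ belongs to this sequence. In this step only, the same letters denote the limits.

In $C^1$, $\psi=\alpha+\delta\omega+O(\delta^2)$, where
\[
\omega(\alpha)=\int_\alpha^1\bigl[\rho(s/\alpha)^{n-1}-(s/\alpha)^{m-1}\bigr]ds>0\qquad\text{for }\alpha<1 .
\]
Write \eqref{eq:compat} as $(V\circ\psi-V)/\delta=(E_n-E_m\circ\psi)/\delta$, and integrate against a smooth function $\zeta$ with compact support in $(\underline\alpha,1)$. After a change of variable, the left side converges to $-\int V(\omega\zeta)'$. So $\omega V'=\rho\alpha^{-n}y_n-\alpha^{-m}y_m$ weakly. The right side is continuous, so this holds classically for $\alpha<1$. Put
\[
x=\alpha^{n-m},\qquad W=\alpha^{n-1}\omega=\frac{1-x}{m}-\eta\,\frac{1-\alpha^n}{n}.
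\]
Then, on $[\underline\alpha,1)$,
\begin{equation}\label{eq:linear}
Dy_j=\frac{\rho y_n-xy_m}{W}-(j-1)y_j,\qquad j\in\{m,n\}.
\end{equation}
Let $Y=y_m/y_n$, so that $Y(1)=\rho$. I claim that, if $\underline\alpha$ is small enough, there is $\hat\alpha>\underline\alpha$ such that
\begin{equation}\label{eq:claim}
Y(\hat\alpha)=\tfrac12,\qquad y_m,y_n>0\text{ on }[\hat\alpha,1],\qquad\hat\alpha\le(\eta/r)^{1/(2n)} .
\end{equation}

Put $\xi=-\log\alpha$ and $Z=n/m-Y$. Then $Z=\eta$ at $\xi=0$. As long as $y_n>0$, \eqref{eq:linear} gives
\begin{equation}\label{eq:riccati}
\frac{dZ}{d\xi}=(n-m)Y-\frac{(Y-1)(\rho-xY)}{W}=\frac{\Pi(\xi,Z)}{W},
\end{equation}
where
\[
\Pi(\xi,Z)=Z(1-x)-r\eta(1-\alpha^n)\Bigl(1-\frac{mZ}{n}\Bigr)+(r-Z)(\eta-xZ).
\]
I use the inequality $(1-\alpha^n)/n<(1-x)/(n-m)$ for $\alpha<1$, and make three observations.

First, $Z\ge\eta$. Indeed, for $\xi>0$,
\[
\Pi(\xi,\eta)=\eta\rho\Bigl[1-x-\frac{n-m}{n}(1-\alpha^n)\Bigr]>0,
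\]
and $\partial_Z\Pi(0,\eta)=\eta-r<0$. If $Z$ fell below $\eta$, either from $\xi=0$ or from a later point, its derivative would therefore be positive immediately afterwards. This is impossible.

Second, $W\ge(1-x)/(2m)$, because $\eta\le r/2$. When $\eta/x\le Z\le r$, the last two terms of $\Pi$ are nonpositive, so $dZ/d\xi\le2mZ$. Since $\eta/x\le\eta e^{2n\xi}$, it follows that $Z\le\eta e^{2n\xi}$ as long as this bound is below $r$. Thus $Y>1$ for $\alpha>(\eta/r)^{1/(2n)}$.

Third, as $\alpha\to0$, the middle expression in \eqref{eq:riccati} converges to $n-mY\ge m\eta$, uniformly in $Y\in[1/2,\rho]$. So $Y$ cannot stay in $(1/2,\rho]$ beyond a value of $\xi$ that depends only on $(m,n,\eta)$. Choose $\underline\alpha$ so that $-\log\underline\alpha$ exceeds this value.

While $Y\in[1/2,\rho]$, the function $y_n$ cannot reach zero. Otherwise $y_m$ would vanish at the same point, and the solution of the linear system \eqref{eq:linear} would be identically zero. Taking $\hat\alpha$ to be the largest point with $Y=1/2$ proves \eqref{eq:claim}.

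\emph{Step 3: monotonicity.} Return to $\delta>0$, keeping $\hat\alpha$ fixed. For small $\delta$, on $[\hat\alpha,1]$ we have $E_m,E_n>0$ and $(2n-1)/\mu_n>(2m-1)/\mu_m$. Define $\tilde V$ on $[h_m(\hat\alpha),1]$ by $\tilde V\circ h_m=V+E_m$. By \eqref{eq:compat}, $\tilde V\circ h_n=V+E_n$ as well. So $\tilde b_j=b_j\circ h_j^{-1}$ satisfies \eqref{eq:foc} with $\tilde V$ for both values of $j$, and \eqref{eq:transform} holds. Eliminating $a$ from its middle formula gives
\begin{equation}\label{eq:mono}
\frac{\tilde a\circ h_m}{\mu_m^2}-\frac{\tilde a\circ h_n}{\mu_n^2}=\frac{(2n-1)E_n}{\mu_n}-\frac{(2m-1)E_m}{\mu_m}.
\end{equation}
At $\alpha=1$, $E_m=E_n=\delta$ and $\mu_m<\mu_n$, so $\tilde a(1)>0$. Suppose $\tilde a\circ h_m$ has a zero in $[\hat\alpha,1)$, and let $\alpha$ be the largest. Then $\tilde a(h_n(\alpha))>0$ and $E_n(\alpha)-E_m(\alpha)=\tilde V(h_n(\alpha))-\tilde V(h_m(\alpha))>0$. The left side of \eqref{eq:mono} is negative and the right side is positive, a contradiction. So $\tilde a>0$, and then $a>0$ by \eqref{eq:transform}.

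\emph{Step 4: the thresholds.} Set
\[
\alpha_n^*=\hat\alpha,\qquad R=b_n(\hat\alpha),\qquad c=U_n(\hat\alpha),\qquad\tilde c=\Gamma_n(\hat\alpha)\,c>c .
\]
Define $\alpha_m^*$ by $\Gamma_m(\alpha_m^*)=\Gamma_n(\hat\alpha)$. There is a unique solution, because $\Gamma_m$ decreases from $\infty$ to $1+\theta_m$ and $\Gamma_n(\hat\alpha)>1+\theta_n$. Put
\[
\beta_0=h_m(\alpha_m^*),\qquad\beta_1=h_m(\hat\alpha),\qquad\Lambda=(\beta_1/\beta_0)^{m-1}.
\]
As $\delta\to0$,
\[
\frac{\Gamma_j(\alpha)-1}{\theta_j}\to\gamma_j(\alpha):=\frac{(2j-1)\alpha^{-j}-(j-1)}{j}\in[\alpha^{-j},2\alpha^{-j}].
\]
So $\alpha_m^*$ converges to the solution of $\gamma_m(\alpha)=\rho\gamma_n(\hat\alpha)$. Consequently $\Lambda$ converges to a limit $\Lambda_0$ lying between two positive multiples of $\hat\alpha^{-(n-m)(m-1)/m}$, with constants depending only on $(m,n)$. By the last bound in \eqref{eq:claim}, a sufficiently small initial choice of $\eta$ ensures
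\begin{equation}\label{eq:L}
2<\Lambda_0<1+\tfrac12\hat\alpha^{-(n-m)} .
\end{equation}

Let $B=b_m(\hat\alpha)-R=y_n(\hat\alpha)-y_m(\hat\alpha)$, and let $\bar y>0$ be the limit of $y_n(\hat\alpha)$. By \eqref{eq:claim}, both $B$ and $\tilde y_m(\beta_1)$ converge to $\bar y/2$, while $\tilde c\,\beta_1^{1-m}\to\hat\alpha^{n-m}\bar y$. So \eqref{eq:L} implies, for small $\delta$, that $\beta_0<\beta_1$ and
\[
(\Lambda-1)\,\tilde c\,\beta_1^{1-m}<B<(\Lambda-1)\,\tilde y_m(\beta_1).
\]
Fix such a $\delta$. Put $v_0=R+\tilde c\,\beta_0^{1-m}$ and $v_1=\tilde V(\beta_1)=R+B+\tilde y_m(\beta_1)$. The last two inequalities rearrange to
\begin{equation}\label{eq:window}
\beta_0^{m-1}(v_1-v_0)<\tilde U_m(\beta_1)-\tilde c<\beta_1^{m-1}(v_1-v_0).
\end{equation}
In particular, $v_0<v_1$.

\emph{Step 5: completing the structures.} Consider the $C^\infty$ extensions of $\tilde V$ to $[\beta_0,1]$ that have positive derivative and satisfy $\tilde V(\beta_0)=v_0$. They form a nonempty convex set. By concentrating $\tilde V'$ near $\beta_0$ or near $\beta_1$, the integral $\int_{\beta_0}^{\beta_1}\tilde V'(s)s^{m-1}ds$ can be brought arbitrarily close to either bound in \eqref{eq:window}. So some extension makes it equal to $\tilde U_m(\beta_1)-\tilde c$. Continue $\tilde b_m$ by \eqref{eq:foc} with this extension. Then $\tilde U_m(\beta_0)=\tilde c$, $\tilde b_m(\beta_0)=R$, and $\tilde U_m>0$ on $[\beta_0,1]$.

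Discard the earlier definition of $V$ below $\hat\alpha$. On $[\alpha_m^*,1]$, put $b_m=\tilde b_m\circ h_m$ and $V=b_m+Db_m/(m-1)$. These functions are $C^\infty$ and agree with the earlier ones on $[\hat\alpha,1]$. By \eqref{eq:transform}, $V'>0$ and $U_m(\alpha_m^*)=\tilde c/\Gamma_m(\alpha_m^*)=c$. Also $b_m(\alpha_m^*)=R$. Extend $V$ and $\tilde V$ to $[0,1]$ smoothly with positive derivatives, and add a common constant to values, bids, and $R$ to make them positive.

For $j\in\{m,n\}$, the function $b_j$ now satisfies \eqref{eq:foc}, with $b_j(\alpha_j^*)=R$ and $U_j(\alpha_j^*)=c$. These two conditions give \eqref{eq:threshold} and $0<c<\bar v-R$. So $b_j$ is the equilibrium bid for $(V,R,c)$. In the same way, $\tilde b_j$ is the equilibrium bid for $(\tilde V,R,\tilde c)$, with threshold $h_j(\alpha_j^*)>\alpha_j^*$. Moreover,
\[
1-\tilde A_j(t)^j=\frac{1-A_j(t)^j}{1+\theta_j},\qquad t\ge R .
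\]
Take any $p$ with support $\{m,n\}$, and let $\tilde p_j$ be proportional to $(1+\theta_j)p_j$. The two structures then generate the same distribution of $(\Tobs,N)$, while $\tilde c>c$ and $\tilde V(1)=V(1)+\delta$. \hfill$\blacksquare$

\subsection*{Proof of Theorem 7}

The largest value of $N^+$ is $\bar N$. If $N\ge2$ and $\bar N=2$, then $N=2$ and $\PP^+(N^+=1)/\PP^+(N^+=2)=2\alpha_2^*/(1-\alpha_2^*)$. This gives $\alpha_2^*$. Prices with $N^+=2$ then give $F$ above the threshold, and \eqref{eq:threshold} gives $c$.

Let $\bar N\ge3$, with $N=1$ allowed. Write $\alpha=\alpha_{\bar N}^*$ and $v=v_{\bar N}^*$. Conditional on $N^+=\bar N$, the price has distribution function $\phi_{\bar N}(u(t))$ on $[v,\bar v]$, where $u=(F-\alpha)/(1-\alpha)$. So $v$ and $u$ are identified, as is the right derivative $u'(v)=f(v)/(1-\alpha)$. In addition,
\[
\PP^+(N^+=\bar N)=w_{\bar N}(1-\alpha)^{\bar N}.
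\]
On the event $N^+=2$, the price has sub-density
\begin{equation}\label{eq:two}
C(t)\bigl(1-F(t)\bigr)f(t),\qquad C(t)=\sum_{n\in S:\ n\ge2,\ v_n^*\le t}w_n\,n(n-1)(\alpha_n^*)^{n-2}.
\end{equation}
Its jump at $v$, divided by $\PP^+(N^+=\bar N)$, equals
\[
\bar N(\bar N-1)\,u'(v)\Bigl(\frac{\alpha}{1-\alpha}\Bigr)^{\bar N-2}.
\]
Since $\bar N\ge3$, this identifies $\alpha$. Then \eqref{eq:threshold} gives $c$, and $u$ gives $F$ on $[v,\bar v]$.

The jumps of \eqref{eq:two} locate all thresholds $v_n^*$ with $n\in S$ and $n\ge2$. The step function $C$ is now known above $v$. Because $(1-F)f$ is continuous and positive at each threshold, the ratio of the one-sided limits of \eqref{eq:two} determines $C$ on each lower interval in turn. Hence $(1-F)f$ is known down to the lowest of these thresholds, and integrating from $\bar v$ gives $F$. At each threshold, \eqref{eq:threshold} gives the corresponding $n$, and the jump of $C$ gives $w_n$. If $N\ge2$, then $p_n=w_n/\sum_jw_j$. \hfill$\blacksquare$

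\end{document}
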